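# How well can a worst-case mean–variance model control kurtosis? A sharp trade-off between accuracy and the number of scenarios

Claude

*Autonomous unpublished manuscript*

**HIGHLIGHTS**

- We determine, up to constants, how well $I$ mean–variance scenarios can rank portfolios of $n$ assets by kurtosis in the worst market, for $I$ from polynomial to exponential.
- Polynomially many scenarios achieve a factor of order $\sqrt n$, and no polynomial number achieves a smaller order.
- The lower bound covers every uncertainty set, sampled or designed.
- For a sample of $N$ returns, $N+1$ explicit matrices achieve the factor $\sqrt n$.

**ABSTRACT**

Kim, Fabozzi, Cheridito and Fox proposed to control higher moments by taking the worst case of $I$ mean–variance objectives. We ask how well this can work when the scenarios are designed with full knowledge of the return distribution. Among portfolios of $n$ assets with equal mean and variance, short sales allowed, the robust objective should prefer one portfolio whenever its kurtosis is smaller than another's by more than a factor $R$. We show that the best $R$ attainable in every market with finite fourth moments is of order $\sqrt{n\log(2n/\log I)/\log I}$ for $n^A\le I\le e^n$, where $A$ is an absolute constant. For absolute central moments of order $2<p\le4$, the square root is replaced by the power $1-2/p$.

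*JEL classification:* G11, C61, C65

*Keywords:* Robust portfolio; Higher moments; Uncertainty set; Lewis weights; Lower bound

## 1. Introduction

Two portfolios with the same mean and variance can have very different exposure to crashes, and the Markowitz objective cannot tell them apart. Kim et al. (2014) observed that its robust version can. Let $U=\{(\mu_i,\Sigma_i)\}_{i=1}^I$ be an uncertainty set of mean vectors and positive semidefinite matrices, which we call scenarios. For risk aversion $\beta>0$ and a feasible set $W$, consider

$$\max_{w\in W}f_U(w),\qquad f_U(w):=\min_{1\le i\le I}\ \mu_i'w-\beta w'\Sigma_iw.\tag{1}$$

Under linear constraints, this is a convex quadratically constrained quadratic program (QCQP). Kim et al. take the scenarios to be sample moments of independent batches of returns. They argue that, for two fixed portfolios with equal mean and variance, problem (1) asymptotically tends to favor the one with higher skewness and lower kurtosis.

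An optimizer, however, compares all portfolios using one uncertainty set, and each scenario costs one constraint. This raises two questions. First, how reliably can $I$ scenarios rank all portfolios of $n$ assets? Second, how should they be chosen?

Known results give partial answers. By Lewis (1978), a single quadratic form determines the fourth central moment of every portfolio within a factor $n$. The bounds of Barvinok (2014) for general norms give a factor of order $(n/t)^2$ with $(n/t)^{O(t)}$ forms. Hopkins and Tiegel (2026) obtain a factor $\sqrt n$ in polynomial time for a single number, the largest fourth moment over the unit sphere.

The objective of this study is to find the exact trade-off. For $1\le t\le n/2$, we show that $(n/t)^{O(t)}$ scenarios determine the fourth moments of all portfolios within a factor $O(\sqrt{n/t})$. We also exhibit a heavy-tailed market in which no set of $(n/t)^t$ scenarios achieves a smaller order, even if it only has to rank portfolios of equal mean and variance.

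## 2. Models and theories

Fix $n\ge3$ and $2<p\le4$, and let

$$\alpha:=1-2/p\in(0,1/2].$$

We write $C$ for absolute constants and $C_p,c_p$ for positive constants depending only on $p$. Their values may change from line to line.

A *market* is a random return vector $r\in\mathbb R^n$ with finite $p$-th moments and mean $\mu$. A *portfolio* is a vector $w\in\mathbb R^n$ whose entries sum to one. Let

$$M_p(w)=\mathbb E|w'(r-\mu)|^p,\qquad \sigma^2(w)=\mathbb E\,(w'(r-\mu))^2.$$

Thus $M_4/\sigma^4$ is the kurtosis, and $M_3/\sigma^3$ bounds the absolute value of the skewness.

We say that $U$ *controls the $p$-th moment within a factor $R\ge1$* if, for all portfolios $w^1,w^2$ with the same mean and variance,

$$M_p(w^2)>R\,M_p(w^1)\quad\Longrightarrow\quad f_U(w^1)>f_U(w^2).$$

Let $R_p(n,I)$ be the infimum of the factors $R\ge1$ for which every market has such a set with at most $I$ scenarios.

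We first give the lower bound. Consider the market

$$r_j=\frac{1-nB_j}{\sqrt{n-1}},\qquad j=1,\dots,n,\tag{2}$$

where the $B_j$ are independent Bernoulli variables with mean $1/n$. Each asset is exposed to a rare crash. It has mean zero, variance one and third moment $-(n-2)/\sqrt{n-1}$.

**Theorem 2.1.** *Let $1\le t\le n/2$ be real, and let $U$ be any uncertainty set with $I\le(n/t)^t$ scenarios. In market (2), there are portfolios $w^1,w^2$ with the same mean and variance such that $f_U(w^1)\le f_U(w^2)$, although*

$$\frac{M_p(w^1)}{\sigma^p(w^1)}\le C_p,\qquad \frac{M_p(w^2)}{\sigma^p(w^2)}\ge c_p\left(\frac nt\right)^{\alpha}.$$

*Moreover, the skewness of $w^2$ is at most $-\frac15(n/t)^{1/p}$.*

**Proof.** Let $L=n/t$, $k=\lceil tL^\alpha\rceil\le n$ and $b=\lfloor n/k\rfloor$. Form $k$ disjoint blocks of $b$ assets. Let $\mathcal X$ be the set of vectors in $\{0,1\}^n$ with exactly one 1 in each block and zeros elsewhere.

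Some scenario attains the minimum in $f_U(x/k)$ on a set $\mathcal F\subseteq\mathcal X$ of density at least $1/I$. Let $g(x)$ be the objective of that scenario at $x/k$. Then $g$ is a polynomial of degree at most two, and

$$f_U(x/k)\le g(x)\ \text{ for all }x\in\mathbb R^n,\quad\text{with equality on }\mathcal F.\tag{3}$$

*Step 1: A diversified subfamily.* Let $\rho=L^{\alpha/2}>1$. For a set $T$ of assets from distinct blocks, let $\mathcal X_T=\{x\in\mathcal X:x_j=1\text{ for all }j\in T\}$. Choose a largest $T$ such that $\mathcal G:=\mathcal F\cap\mathcal X_T$ has density at least $\rho^{|T|}/I$ in $\mathcal X_T$. The empty set qualifies, and

$$|T|\le\log I/\log\rho\le2t/\alpha.$$

Call an asset *free* if it lies in a block that does not meet $T$. Let $u$ be the average of $\mathcal G$. Adding a free asset $j$ to $T$ multiplies the density by $bu_j$, so maximality gives $bu_j<\rho$.

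For $x$ uniform on $\mathcal X_T$, the variable $Y=(b/\rho)\sum_{j\text{ free}}u_jx_j$ is therefore a sum of independent block terms with values in $[0,1]$. Its mean is at most $k/\rho$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb Ee^Y\le e^{2k/\rho}$. Jensen's inequality on $\mathcal G$ gives

$$\exp\Big(\frac b\rho\sum_{j\text{ free}}u_j^2\Big)\le\mathbb E[e^Y\mid\mathcal G]\le Ie^{2k/\rho}.$$

As $\rho\log I\le tL^{\alpha/2}\log L\le2k/\alpha$, it follows that $\sum_{j\text{ free}}u_j^2\le C_pk/b$.

Let $m$ be the point of smallest Euclidean norm in the convex hull of $\mathcal G$. It agrees with $u$ outside the free assets, so $\sum_{j\text{ free}}m_j^2\le C_pk/b$ as well. Since $m\ge0$ and $\sum_jm_j=k$, Hölder's inequality yields

$$\sum_jm_j^{p/2}\le|T|+k^{2-p/2}(C_pk/b)^{p/2-1}\le C_p\big(t+kb^{1-p/2}\big).\tag{4}$$

*Step 2: A random portfolio with exactly the same variance.* Write $m=\mathbb E_\nu x$ for a distribution $\nu$ on $\mathcal G$, and let $\Gamma$ be its covariance matrix. Minimality of $m$ gives $x'm\ge m'm$ on $\mathcal G$, and equality must hold on the support of $\nu$. Hence $\Gamma m=0$. Also $\Gamma\mathbf 1=0$, since $\mathbf 1'x=k$ on $\mathcal G$.

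By the spectral theorem, $\Gamma=\sum_av_av_a'$, where the $v_a$ are orthogonal to each other, to $m$ and to $\mathbf 1$. For independent uniform signs $\xi_a$, let

$$z=m+\sum_a\xi_av_a.$$

For every choice of signs, $\mathbf 1'z=k$ and $z'z=m'm+\operatorname{tr}\Gamma=k$. The vector $z$ has the same first two moments as $\nu$. Consequently, $\mathbb Eg(z)=\mathbb E_\nu g$ and $\mathbb Ez_j^2=m_j$. Expanding the fourth power gives $\mathbb Ez_j^4\le3m_j^2$, and thus $\mathbb E|z_j|^p\le3m_j^{p/2}$.

*Step 3: Choosing the signs.* The variable $Z=g(z)-\mathbb Eg(z)$ is a centered polynomial of degree at most two in the signs. Bonami's inequality states that such a polynomial satisfies $\mathbb EZ^4\le81(\mathbb EZ^2)^2$ (O'Donnell, 2014, Chapter 9). By Hölder's inequality,

$$\tfrac19(\mathbb EZ^2)^{1/2}\le\mathbb E|Z|=2\,\mathbb E\max(-Z,0)\le2(\mathbb EZ^2)^{1/2}\,\mathbb P[Z\le0]^{1/2}.$$

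Thus $\mathbb P[Z\le0]\ge1/324$, which also holds if $Z\equiv0$. By Markov's inequality and (4), some realization satisfies both

$$g(z)\le\mathbb E_\nu g\qquad\text{and}\qquad\sum_j|z_j|^p\le C_p\big(t+kb^{1-p/2}\big).$$

Choose $x\in\mathcal G$ with $g(x)\ge\mathbb E_\nu g$, and let $w^1=z/k$ and $w^2=x/k$. Both are portfolios with mean zero and variance $1/k$. By (3), $f_U(w^1)\le f_U(w^2)$.

Rosenthal's (1970) inequality states that, for independent centered $X_j$, the moment $\mathbb E|\sum X_j|^p$ is comparable to $(\sum\mathbb EX_j^2)^{p/2}+\sum\mathbb E|X_j|^p$, with constants depending only on $p$. In market (2), $M_p(w)/\sigma^p(w)$ is therefore comparable to

$$1+n^{p/2-1}(w'w)^{-p/2}\sum_j|w_j|^p.$$

For $w^1$ this is at most $C_p$, because $k^{p/2}\ge tn^{p/2-1}$ and $kb\ge n/2$. For $w^2$ it is at least $(n/k)^{p/2-1}\ge L^\alpha/2$, because $n/k\ge L^{2/p}/2$. Finally, the skewness of $w^2$ is

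$$-\frac{n-2}{\sqrt{(n-1)k}}\le-\frac13\sqrt{\frac nk}\le-\frac15L^{1/p}.\qquad\blacksquare$$

For $p=4$ and large $n/t$, the portfolio $w^1$ has both higher skewness and lower kurtosis than $w^2$, and yet it is not preferred. This holds in particular for every realization of a sampled uncertainty set of the stated size. In contrast to the setting of Kim et al. (2014), the pair is chosen after the scenarios. The portfolio $w^2$ is long-only, while $w^1$ may have short positions.

We next construct scenarios that match this bound. The theorem of Lewis (1978) states that every $n$-dimensional subspace of $\ell_p^N$ is isometric to a subspace $V$ of $L_p(\Omega,\pi)$ of the following kind. The measure $\pi$ is a probability on a finite set $\Omega$, and $V$ has a basis $\varphi_1,\dots,\varphi_n$, orthonormal in $L_2(\pi)$, with $\sum_i\varphi_i^2\equiv n$. Below, norms and integrals of functions refer to $\pi$.

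For $\omega\in\Omega$, let $K_\omega=n^{-1}\sum_i\varphi_i(\omega)\varphi_i$. Then, for $u\in V$,

$$\langle u,K_\omega\rangle=u(\omega)/n,\qquad\|K_\omega\|_2^2=1/n,\qquad\|u\|_\infty\le\sqrt n\,\|u\|_2.\tag{5}$$

A *$k$-sum from $S\subseteq\Omega$* is a function $\pm K_{\omega_1}\pm\dots\pm K_{\omega_k}$ with all $\omega_i\in S$. Repetitions and $k=0$ are allowed.

**Lemma 2.2.** *Let $u\in V$, $S\subseteq\Omega$ and $\lambda>0$. For some $k$, there is a $k$-sum $h$ from $S$ such that*

$$|u-\lambda h|\le\lambda\ \text{ on }S,\qquad\|u-\lambda h\|_2^2\le\|u\|_2^2-k\lambda^2/n.$$

*Suppose also that $|u|\le2\lambda$ on $S$. Then, for every integer $t\ge1$, one can write $h=\sum_ih^i$, where each $h^i$ is a sum of at most $t$ of the terms of $h$ and*

$$\sum_i\|h^i\|_2^{2\alpha}\le(1+k/t)(5t/n)^\alpha.$$

**Proof.** Start with the residual $v=u$. While some $\omega\in S$ has $|v(\omega)|>\lambda$, subtract $\lambda\operatorname{sign}(v(\omega))K_\omega$ from $v$. By (5), each step lowers $\|v\|_2^2$ by at least $\lambda^2/n$. The process therefore stops, which proves the first claim.

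For the second claim, $\|u-\lambda h\|_2\le\|u\|_2$ and (5) give

$$\|h\|_2^2\le2\langle u,h\rangle/\lambda\le4k/n.$$

If $k\le t$, no splitting is needed. Otherwise, order the $k$ terms at random and cut them into $\lceil k/t\rceil$ groups of size at most $t$. For a group of size $s$, let $\gamma=s(s-1)/(k(k-1))\le s^2/k^2$. Its sum satisfies

$$\mathbb E\|h^i\|_2^2=\Big(\frac sk-\gamma\Big)\frac kn+\gamma\|h\|_2^2\le\frac{5t}n.$$

By Jensen's inequality, the claimed bound holds in expectation, and hence for some ordering. ■

**Theorem 2.3.** *There is an absolute constant $A\ge1$ with the following property. For every market and every integer $1\le t\le n/2$, there are positive semidefinite matrices $\Sigma_1,\dots,\Sigma_I$, with $I\le(n/t)^{At}$, such that $G(w):=\max_iw'\Sigma_iw$ satisfies*

$$G(w)^{p/2}\le M_p(w)\le C_p\left(\frac nt\right)^{\alpha}G(w)^{p/2}\qquad\text{for all }w\in\mathbb R^n.\tag{6}$$

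**Proof.** Approximate a basis of the span of the centered returns by simple functions, and enlarge the resulting space to dimension $n$ if necessary. Lewis's theorem then gives a linear map $w\mapsto F_w\in V$ with

$$\|F_w\|_p\le M_p(w)^{1/p}\le2\|F_w\|_p.$$

Let $L=n/t\ge2$ and $\lambda_\ell=2^\ell\sqrt L$ for $\ell\in\mathbb Z$. Let $\ell_0\ge0$ be the largest index with $\lambda_{\ell_0}\le\sqrt n$.

*Step 1: The scenarios.* We use the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Matoušek, 2002, Chapter 10). For a set system of VC dimension at most $d$, a probability measure and $\varepsilon\le1/2$, it provides $O(d\varepsilon^{-1}\log(1/\varepsilon))$ points that meet every member of measure at least $\varepsilon$.

The sets $\{|u|>\lambda\}$, with $u\in V$ and $\lambda>0$, are unions of two half-spaces in the coordinates $(\varphi_i)$. Their VC dimension is thus $O(n)$. Hence, for $0\le\ell\le\ell_0$, there is $S_\ell\subseteq\Omega$ with $|S_\ell|\le Cn\lambda_\ell^9$ that meets every such set of measure at least $\lambda_\ell^{-8}$. For $\ell<0$, let $S_\ell=S_0$.

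Call $(h_0,\dots,h_{\ell_0})$ *admissible* if each $h_\ell$ is a $k_\ell$-sum from $S_\ell$ with $k_\ell\le n/\lambda_\ell^2=t4^{-\ell}$. Write $P_\ell=\sum_{j=\ell}^{\ell_0}\lambda_jh_j$. Our *weights* are the constant function 1 and, for each admissible sequence, the two functions

$$|P_0|^{2\alpha}\qquad\text{and}\qquad\sum_{\ell=0}^{\ell_0}\lambda_\ell^{p-2}\,\mathbf 1\{|P_\ell|>2\lambda_\ell\}.\tag{7}$$

Each nonzero weight $y$ defines a positive semidefinite matrix by

$$w'\Sigma_yw=\frac{\int yF_w^2}{\|y\|_{1/\alpha}}.$$

Since $\alpha+2/p=1$, Hölder's inequality gives $w'\Sigma_yw\le\|F_w\|_p^2$. This proves the first inequality in (6).

To count the weights, let $\kappa=\lfloor n/\lambda_\ell^2\rfloor\ge n/(2\lambda_\ell^2)$. The number of choices for $h_\ell$ is at most

$$\binom{2|S_\ell|+\kappa}{\kappa}\le(C\lambda_\ell^{11})^{t4^{-\ell}}.$$

Since $\sum_{\ell\ge0}t4^{-\ell}\log(C\lambda_\ell^{11})\le Ct\log L$, there are at most $L^{At}$ weights.

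*Step 2: Decomposing a portfolio.* Fix $w$ and let $F=F_w$. If $G(w)=0$, the constant weight shows that $F=0$. Otherwise, rescale so that $G(w)=1$. Then

$$\|F\|_2\le1\qquad\text{and}\qquad\int yF^2\le\|y\|_{1/\alpha}\ \text{ for every weight }y.\tag{8}$$

It remains to prove that $\|F\|_p^p\le C_pL^\alpha$.

Start with $P_{\ell_0+1}=0$. For $\ell=\ell_0,\ell_0-1,\dots$, apply Lemma 2.2 to $F-P_{\ell+1}$, $S_\ell$ and $\lambda_\ell$. This gives a $k_\ell$-sum $h_\ell$, and we set $P_\ell=P_{\ell+1}+\lambda_\ell h_\ell$. Summing the decreases in squared norm gives

$$\sum_{\ell\le\ell_0}k_\ell\lambda_\ell^2\le n,\qquad\|P_0\|_2\le\|F\|_2+\|F-P_0\|_2\le2.\tag{9}$$

In particular, $(h_0,\dots,h_{\ell_0})$ is admissible. For $\ell<0$, we have $S_\ell=S_{\ell+1}$ and $\lambda_{\ell+1}=2\lambda_\ell$, so the second part of Lemma 2.2 applies to $h_\ell$.

For $\ell\le\ell_0$, define

$$D_\ell=\{3\lambda_\ell<|F|\le6\lambda_\ell\},\qquad E_\ell=\{|F-P_\ell|>\lambda_\ell\}.$$

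The sets $D_\ell$ partition $\{F\ne0\}$, because $|F|\le\sqrt n$ by (5). The set $E_\ell$ misses $S_\ell$, so $\pi(E_\ell)\le\max(\lambda_\ell,\lambda_0)^{-8}$. Consequently,

$$\sum_\ell\int_{D_\ell\cap E_\ell}|F|^p\le\sum_\ell(6\lambda_\ell)^p\max(\lambda_\ell,\lambda_0)^{-8}\le C.$$

On $D_\ell\setminus E_\ell$, we have

$$|P_\ell|>2\lambda_\ell,\qquad|F|^p\le36\lambda_\ell^{p-2}F^2.\tag{10}$$

We bound the contribution of these sets to $\|F\|_p^p$ in three ranges. Let $a=L^{1/p}<\lambda_0$.

*Step 3: Small returns, $\lambda_\ell<a$.* By (8) and (10), these sets contribute at most $36a^{p-2}=36L^\alpha$.

*Step 4: Large returns, $\ell\ge0$.* Let $y$ be the second weight in (7). By (8) and (10), the contribution is at most $36\|y\|_{1/\alpha}$. Since $\{|P_\ell|>2\lambda_\ell\}\subseteq\{|F|>\lambda_\ell\}\cup E_\ell$, summing a geometric series gives

$$y\le C_p|F|^{p-2}+\sum_{\ell=0}^{\ell_0}\lambda_\ell^{p-2}\mathbf 1_{E_\ell}.$$

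Using $p-2=p\alpha$, we obtain

$$\|y\|_{1/\alpha}\le C_p\|F\|_p^{p-2}+\sum_{\ell\ge0}\lambda_\ell^{(p-8)\alpha}\le C_p\big(\|F\|_p^{p-2}+1\big).$$

*Step 5: Intermediate returns, $a\le\lambda_\ell<\lambda_0$.* Let $H_0=P_0/\lambda_0$, and $H_j=h_j$ for $j<0$. On $D_\ell\setminus E_\ell$, (10) gives $\lambda_\ell\le\sum_{j=\ell}^0\lambda_j|H_j|$. Raise this to the power $2\alpha\le1$ and multiply by $\lambda_\ell^{p-2-2\alpha}$. Since $p-2\ge2\alpha$, we get

$$\lambda_\ell^{p-2}\le\sum_{j=\ell}^0\lambda_j^{p-2}|H_j|^{2\alpha}\qquad\text{on }D_\ell\setminus E_\ell.\tag{11}$$

We claim that

$$\int|H_j|^{2\alpha}F^2\le(1+k_j/t)(5/L)^\alpha\qquad\text{for }j\le0.\tag{12}$$

For $j=0$, this follows from (8), (9) and the identity $\||h|^{2\alpha}\|_{1/\alpha}=\|h\|_2^{2\alpha}$. For $j<0$, split $h_j=\sum_ih^i$ as in Lemma 2.2. Each sequence $(h^i,0,\dots,0)$ is admissible, so $|h^i|^{2\alpha}$ is a positive multiple of a weight. Since $|h_j|^{2\alpha}\le\sum_i|h^i|^{2\alpha}$, (12) follows from (8) and the lemma.

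By (9)–(12) and $p\le4$, the contribution of this range is at most

$$CL^{-\alpha}\Big(\sum_{j\le0}\lambda_j^{p-2}+\frac{a^{p-4}}t\sum_jk_j\lambda_j^2\Big)\le C_pL^{-\alpha}\big(L^{p\alpha/2}+L^{2\alpha}\big)\le C_pL^\alpha.$$

Altogether, $\|F\|_p^p\le C_p(\|F\|_p^{p-2}+L^\alpha)$. Either $\|F\|_p^2\le2C_p$, or the first term on the right is at most half of the left side. In both cases $\|F\|_p^p\le C_pL^\alpha$, with a larger constant. ■

Our main result combines the two bounds.

**Theorem 2.4.** *For $2<p\le4$ and $n^A\le I\le e^n$,*

$$c_p\left(\frac{n\log(2n/\log I)}{\log I}\right)^{1-2/p}\le R_p(n,I)\le C_p\left(\frac{n\log(2n/\log I)}{\log I}\right)^{1-2/p}.$$

**Proof.** Let $x=n/\log I\ge1$. If $x<e$, the lower bound follows from $R_p\ge1$. Otherwise, let $t=\log I/\log x$. Then $t\ge1$, $n/t=x\log x\ge2$ and $(n/t)^t\ge x^t=I$. Theorem 2.1 gives $R_p(n,I)\ge c_p(x\log x)^\alpha$.

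For the upper bound, let $t$ be the largest integer in $[1,n/2]$ with $(n/t)^{At}\le I$. If $t=\lfloor n/2\rfloor$, then $n/t\le3$. Otherwise, $L'=n/(t+1)\ge2$ satisfies $L'/\log L'<Ax$, and hence $L'<2Ax\log(Ax)$. In both cases, $n/t\le Cx\log(2x)$.

Take $U=\{(\mu,\Sigma_i)\}$ with the matrices of Theorem 2.3, so that $f_U(w)=\mu'w-\beta G(w)$. If $w^1,w^2$ have the same mean and $f_U(w^1)\le f_U(w^2)$, then $G(w^2)\le G(w^1)$. By (6), $M_p(w^2)\le C_p(n/t)^\alpha M_p(w^1)$. ■

For $I=n^B$ with any fixed $B\ge A$, the optimal factor is of order $\sqrt n$ for kurtosis and $n^{1/3}$ for the absolute third moment. A factor independent of $n$ requires exponentially many scenarios in the worst market.

The reason for $\sqrt n$ can be seen in market (2). An equally weighted portfolio of $k$ assets has kurtosis of order $n/k$, so the covariance matrix understates its fourth moment by that factor. A scenario in which one asset crashes understates it by a factor of order $k$. The two errors are equal at $k=\sqrt n$. Theorem 2.1 shows that no polynomial family of scenarios avoids this loss, and Theorem 2.3 shows that no market is worse by more than a constant.

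In geometric terms, the unit ball of every $n$-dimensional subspace of $L_p$, $2<p\le4$, is within a factor $C_p(n/t)^{(p-2)/p^2}$ of an intersection of $(n/t)^{At}$ centered, possibly degenerate, ellipsoids. This order is optimal, since any two-sided bound such as (6) implies control within the same factor. For $p=4$, polynomially many ellipsoids improve Lewis's $n^{1/4}$ to $n^{1/8}$.

The proofs use several known devices. Step 1 of Theorem 2.1 is the passage to a spread subfamily used for sunflowers (Alweiss et al., 2021). Random signs in an eigenbasis, and the fourth-moment bound on the chance that a quadratic lies below its mean, come from semidefinite rounding (Nemirovski et al., 1999; He et al., 2008). Lemma 2.2 combines the perceptron argument (Novikoff, 1962) with Maurey's sampling method (Pisier, 1981). Approximation level by level under the Lewis density follows Bourgain et al. (1989).

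We close this section with the resulting guarantee for the optimizer.

**Corollary 2.5.** *Let $U=\{(\mu,\Sigma_i)\}$ be built from Theorem 2.3, and suppose that all portfolios in $W$ have the same expected return. Then every solution $w^*$ of problem (1) satisfies*

$$M_p(w^*)\le C_p(n/t)^{1-2/p}\inf_{w\in W}M_p(w).$$

**Proof.** The portfolio $w^*$ minimizes $G$ on $W$. Apply (6). ■

## 3. Empirical distributions

For kurtosis computed from historical data, the factor $\sqrt n$ is attained by an explicit uncertainty set. Let $a_1,\dots,a_N$ be the centered observations, and assume that they are nonzero and span $\mathbb R^n$. We write $\mathbb E_j$ for the average over $j$, so that $M_4(w)=\mathbb E_j(w'a_j)^4$.

Maximize the concave function $\log\det D-\frac12\mathbb E_j(a_j'Da_j)^2$ over positive definite $D$. A maximizer exists because the $a_j$ span $\mathbb R^n$. With $s_j=a_j'Da_j$, the first-order condition is

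$$D^{-1}=\mathbb E_j[s_ja_ja_j'].\tag{13}$$

This is Lewis's normalization for $p=4$. Define the reweighted sample covariance matrices

$$\Sigma_0=\frac{D^{-1}}{\sqrt n},\qquad\Sigma_i=\mathbb E_j\Big[|a_i'Da_j|\sqrt{s_j/s_i}\;a_ja_j'\Big],\quad i=1,\dots,N.$$

**Theorem 3.1.** *Let $G(w)=\max_{0\le i\le N}w'\Sigma_iw$. Then, for all $w\in\mathbb R^n$,*

$$G(w)^2\le M_4(w)\le\sqrt n\,G(w)^2.$$

**Proof.** By (13), $\mathbb E_js_j^2=n$ and $\mathbb E_j[(a_i'Da_j)^2s_j]=s_i$. Thus each matrix has the form $\mathbb E_j[y_ja_ja_j']$ with $\mathbb E_jy_j^2=1$. The first inequality follows from Cauchy–Schwarz.

For the second, let $X_j=w'a_j$ and $v=\mathbb E_j[X_j^3a_j]$. The arithmetic–geometric mean inequality gives

$$2|X_iX_j|^3\le X_i^4X_j^2\sqrt{s_j/s_i}+X_j^4X_i^2\sqrt{s_i/s_j}.$$

By symmetry in $i$ and $j$,

$$v'Dv=\mathbb E_{i,j}[X_i^3X_j^3\,a_i'Da_j]\le\mathbb E_i[X_i^4\,w'\Sigma_iw]\le M_4(w)G(w).$$

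Therefore,

$$M_4(w)^2=(w'v)^2\le(w'D^{-1}w)(v'Dv)\le\sqrt n\,G(w)^2M_4(w).\qquad\blacksquare$$

The order $\sqrt n$ is optimal even for samples of polynomial length. Let $n$ be a prime power, and index the assets by the field with $n$ elements. In (2), take $B_j=\mathbf 1\{P(j)=0\}$, where $P$ is a uniformly random polynomial of degree at most three over that field. This market has $N=n^4$ equally likely observations. Its assets are four-wise independent, so its moments up to order four are those of (2). Theorem 2.1 with $p=4$ and $t=5$ thus applies to any $N+1$ scenarios once $n$ is large.

The idea of weighting observations by their inner products with a fixed observation is taken from Hopkins and Tiegel (2026), who use squared inner products. Absolute inner products under normalization (13) give a two-sided bound for each portfolio separately. Maximizing that bound over the unit sphere recovers their factor $n^{1/8}$ for the $2\to4$ norm.

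## 4. Conclusions and future directions

We have determined, up to constants, how far the formulation of Kim et al. (2014) can be improved by redesigning its uncertainty set, for $n^A\le I\le e^n$ and absolute moments of order $2<p\le4$. A QCQP of polynomial size can control kurtosis within a factor of order $\sqrt n$ in every market with finite fourth moments. No uncertainty set of polynomial size guarantees a smaller order.

One direction for further work concerns other moments. Step 5 of Theorem 2.3 uses $p\le4$, and we do not determine the optimal factor for $p>4$. For $p=3$, our upper bound treats both tails alike. It limits negative skewness but does not reward positive skewness.

Another direction concerns small uncertainty sets. We have not optimized the exponent $A$, and we do not know whether $O(n)$ scenarios already achieve the factor $O(\sqrt n)$.

Finally, our lower bound uses assets whose kurtosis is of order $n$, and we have run no empirical tests. It would be useful to compare the scenarios of Section 3 with sampled ones on market data.
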